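# Team Formation under Replicator Dynamics in Binary Games: Speed Limits, Cliques and Limit Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan, Mohamed and Piliouras observed in simulations that two friends with a common enemy can learn to cycle in unison under replicator dynamics. We determine how far this phenomenon extends when every agent has two strategies. In every such game, and from almost every initial condition, the disagreement among $n$ agents whose strategies do not converge cannot be $O(t^{-\gamma})$ with $\gamma>m/(n-1)$, where $m$ is the number of other agents. For all $n\ge2$ and $m\ge1$ we construct networks of zero-sum and coordination games that achieve any smaller exponent on an open set. We then consider one enemy who plays Matching Pennies against each friend, for a stake exceeding that friend's total friendship weight. Here unison emerges with positive probability exactly when the stakes are equal, the weighted degrees are equal, and the second eigenvalue of the friendship matrix is negative. In particular, a single missing friendship prevents it.

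## 1 Introduction

Learning agents often fail to converge, but their motion may still become organized. Nagarajan et al. (2018) found a simple instance in their study of friend-or-foe triangles, where three agents follow replicator dynamics and each pair plays a $2\times2$ zero-sum (z) or coordination (c) game. They proved results on the z-z-z, c-c-z and c-c-c triangles. For the z-z-c triangle they reported an experiment: the two friends come to use the same mixed strategy, and then cycle as a team against their common enemy.

Nothing in the dynamics asks an agent to imitate a friend, so it is not clear how general this is. Does a common enemy unite any connected group of friends? Can a large group unite as quickly as a pair? Could better payoffs speed up the process?

**Our Results and Techniques.** Consider a group of $n\ge2$ agents and $m$ outsiders, each with two strategies. We say that the group *forms a team* if the largest difference $\Delta(t)$ between its members' mixed strategies tends to zero while those strategies do not converge.

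1. **A lower bound for all payoffs** (Theorem 2). Team formation with $\Delta(t)=O(t^{-\gamma})$ has measure zero whenever $\gamma>m/(n-1)$. For bounded payoffs, fixed $m$ and a uniformly random start, even one approximately simultaneous switch takes time exponential in $n$, with high probability.

2. **The exponent is optimal** (Theorem 4). For $m\ge1$, every $\gamma<m/(n-1)$ is achieved on an open set by some friend-or-foe network. Thus additional enemies can unite a group faster.

3. **An exact criterion for one enemy** (Theorem 5). Suppose that the enemy plays Matching Pennies against each friend, for a stake exceeding that friend's total friendship weight. A team forms with positive probability if and only if the stakes are equal, the friendship matrix has constant row sums $d$, and its second eigenvalue $\lambda_2$ is negative. It then forms almost surely, at the exact rate $t^{\lambda_2/d}$.

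The third result proves the z-z-c observation, with rate $1/t$. It also shows that the observation extends to no unweighted friendship graph other than the clique, which attains the lower bound exactly (Corollary 8). When $\lambda_2$ is positive, simple and smaller than $d$, weak friendships instead split the group along the second eigenvector, on an open set of initial conditions (Theorem 9).

The lower bound rests on volume preservation. A team contracts $n-1$ directions, and the outsiders offer only $m$ directions, each growing at most linearly, to compensate. The criterion combines a monotone quadratic form with a return map near the boundary.

## 2 Preliminaries

### 2.1 Binary games and friend-or-foe networks

In a *binary game* every agent $i$ chooses $s_i\in\{-1,+1\}$ and has an arbitrary payoff function $u_i$. A *friend-or-foe network* is a polymatrix game in which each edge is zero-sum or gives both endpoints the same payoff. Our examples use two edge games:

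- In *Matching Pennies* with stake $a>0$, one endpoint receives $as_is_j$ and the other receives $-as_is_j$.
- In the *coordination game* with weight $c\in\mathbb R$, both endpoints receive $cs_is_j$. Changing the sign of $c$ amounts to renaming one endpoint's strategies in that game.

### 2.2 Replicator Dynamics

Let $x_i$ be the probability that agent $i$ plays $+1$. Put $y_i=2x_i-1=\tanh z_i$. In the interior of the state space, replicator dynamics reads
$$\dot z_i=\tfrac12\big(u_i(+1,x_{-i})-u_i(-1,x_{-i})\big).\tag{1}$$
We reserve $z\in\mathbb R^n$ for the group and write $w\in\mathbb R^m$ for the outsiders' coordinates. The state is $Z=(z,w)$ and the flow is $\Phi_t$. "Almost every" refers to Lebesgue measure, and $\omega$-limit sets are taken in the closed cube of mixed strategies.

The *disagreement* is $\Delta=\max_{i,j\le n}|x_i-x_j|$. A trajectory *forms a team* if $\Delta(t)\to0$ and $x_1(t)$ does not converge. It does so *at rate* $\gamma>0$ if moreover $\Delta(t)=O(t^{-\gamma})$.

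A bar denotes the mean of a vector, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm. We write $\xi=z-\bar z\mathbf 1$, so that $\Delta\le|\xi|$.

### 2.3 Dynamical Systems Theory

The right-hand side of (1) does not depend on $z_i$. Hence $\Phi_t$ preserves volume, a fact that goes back to Eshel and Akin (1983). If all payoffs lie in $[-B,B]$, every coordinate of $Z$ has speed at most $B$.

**Lemma 1.** *(a) Suppose that payoffs lie in $[-B,B]$. Let $\Psi(s,t)=\Phi_t(s)$ for $s$ in a hyperplane $\{z_1=q\}$. For every Borel set $A$ of pairs $(s,t)$ and every Borel function $g\ge0$,*
$$\int_{\Psi(A)}g\,dZ\le B\int_A g(\Phi_t(s))\,ds\,dt .$$
*(b) The initial conditions that converge to a given interior point form a null set.*

**Proof** Let $X$ be the vector field. Since $\partial_t\Psi=D\Phi_t(s)X(s)$ and $\det D\Phi_t=1$, the Jacobian of $\Psi$ has absolute value $|X_1(s)|\le B$. The area formula gives (a). If (b) failed, Egorov's theorem would give a set of positive volume that converges uniformly to a point, contradicting volume preservation. ∎

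We also use Barbalat's lemma: a Lipschitz function on $[0,\infty)$ with a convergent integral tends to zero.

## 3 Global Analysis of Team Formation

### 3.1 A Lower Bound for All Binary Games

**Theorem 2.** *Consider any binary game with a group of $n\ge2$ agents, $m\ge0$ outsiders, and payoffs in $[-B,B]$.*

*(a) If $\gamma>m/(n-1)$, the initial conditions that form a team at rate $\gamma$ have measure zero.*

*(b) Let $x(0)$ be uniform in the cube, let $0<\delta<1/2$, and put $\kappa=\operatorname{artanh}(2\delta)$. The probability that $x_1(t)=1/2$ and $\Delta(t)\le\delta$ for some $t\in[0,T]$ is at most*
$$\frac{\kappa^{\,n-1}(1+BT)^{m+1}}{2(m+1)} .$$

For $\delta=1/4$ we have $\kappa<0.55$. So with probability $1-e^{-\Omega(n)}$, no such switch occurs before time $(e^{\Omega(n/(m+1))}-1)/B$.

**Proof** (a) If $x_1$ does not converge, then $z_1$ takes some rational value at arbitrarily large times. For rational $q$ and an integer $K\ge1$, let $G$ be the set of initial conditions such that

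- $|Z(0)|\le K$ and $\Delta(0)\ge1/K$;
- $\Delta(t)\le Kt^{-\gamma}$ for all $t>0$;
- $z_1(t)=q$ at arbitrarily large times.

These countably many sets cover the initial conditions in question, apart from the null set $\{\Delta(0)=0\}$. It suffices to show that each is null.

If $Z$ and $\Phi_t(Z)$ both lie in $G$ and $t>0$, then $1/K\le Kt^{-\gamma}$. Hence every orbit spends total time at most $K^{2/\gamma}$ in $G$.

Let $G_j\subseteq G$ consist of the points for which $z_1(t)=q$ at some $t\in[2^j,2^{j+1}]$. For large $j$, the state at that time lies in
$$S_j=\{z_1=q,\ \ |z_i-q|\le C2^{-j\gamma}\ (2\le i\le n),\ \ |w_k|\le K+B2^{j+1}\ (k\le m)\},$$
where $C$ depends only on $q$ and $K$. Apply Lemma 1(a) with $g=1$ to $\{(s,t):s\in S_j,\ \Phi_t(s)\in G\}$. This gives
$$\operatorname{vol}(G_j)\le BK^{2/\gamma}\operatorname{area}(S_j)=O\big(2^{j(m-\gamma(n-1))}\big).$$
The bound is summable, and every point of $G$ lies in infinitely many $G_j$. By the Borel–Cantelli lemma, $G$ is null.

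(b) The initial density $g$ of $Z$ is the product of $\frac12\operatorname{sech}^2$ over all coordinates. The event requires a visit to
$$S=\{z_1=0,\ |z_i|\le\kappa\ (2\le i\le n)\}.$$
For $s=(z,w)\in S$ and $t\ge0$, the speed bound gives
$$g(\Phi_{-t}(s))\le2^{-n}\prod_{k=1}^m\tfrac12\operatorname{sech}^2\big(\max(|w_k|-Bt,0)\big).$$
Each factor of the product integrates to $1+Bt$. By Lemma 1(a), the probability is at most $\int_0^TB\,2^{-n}(2\kappa)^{n-1}(1+Bt)^m\,dt$, which gives the claim. ∎

### 3.2 Two-Camp Games

We now match the exponent. Let $m\ge1$. Let $W$ and $V$ be symmetric matrices of orders $n$ and $m$, with zero diagonals and constant row sums $d$ and $e$.

Each outsider plays Matching Pennies with stake $1$ against each group member, and wins on a match. Coordination games have weights $\varepsilon mW_{ij}$ inside the group and $\varepsilon nV_{kl}$ among the outsiders. With $\tanh$ applied coordinatewise, the dynamics is
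$$\dot z=-\Big(\sum_k\tanh w_k\Big)\mathbf 1+\varepsilon mW\tanh z,\qquad
\dot w=\Big(\sum_i\tanh z_i\Big)\mathbf 1+\varepsilon nV\tanh w .$$
Define
$$\alpha=\frac{\bar z}{m},\qquad\beta=\frac{\bar w}{n},\qquad\eta=w-\bar w\mathbf 1,\qquad h=\frac1{mn}\Big(\sum_i\ln\cosh z_i+\sum_k\ln\cosh w_k\Big).$$
A *checkpoint* is a state with $\alpha=\beta$, $h\ge\varepsilon^{-2}$ and $|\xi|,|\eta|\le\varepsilon h$. Implicit constants in this subsection depend only on $n,m,W,V$.

**Lemma 3.** *Let $\varepsilon$ be small, and start at a checkpoint with values $h,\xi,\eta$. The trajectory leaves the hyperplane $\alpha=\beta$ transversally. It first returns at time $T=(2+O(\varepsilon))h$, with the sign of $\alpha$ reversed. On $[0,T]$ we have $\xi(t)=\xi+O(\varepsilon|\xi|)$, and the values at time $T$ are*
$$h'=\big(1+2\varepsilon(d+e)+O(\varepsilon^2)\big)h,$$
$$\xi'=(I+2\varepsilon W)\xi+O(\varepsilon^2|\xi|),\qquad\eta'=(I+2\varepsilon V)\eta+O(\varepsilon^2|\eta|).$$

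**Proof** By the symmetry $Z\mapsto-Z$, assume $\alpha>0$. The zero-sum terms cancel in
$$\dot h=\varepsilon\Big(\tfrac1n(\tanh z)^TW\tanh z+\tfrac1m(\tanh w)^TV\tanh w\Big).\tag{2}$$
Thus $\dot h$, $\dot\xi$ and $\dot\eta$ are all $O(\varepsilon)$. On $[0,3h]$ it follows that $|\xi(t)|,|\eta(t)|=O(\varepsilon h)$. Since $\ln\cosh r=|r|+O(1)$, also $|\alpha(t)|+|\beta(t)|=h+O(\varepsilon h)$.

Take $C_0$ large. Outside the strip $|\alpha|\le C_0\varepsilon h$, every $z_i$ has the sign of $\alpha$, and $|z_i|\ge\varepsilon h\ge1/\varepsilon$. There $\tanh z_i=\operatorname{sgn}\alpha+O(\varepsilon)$, and so $\dot\beta=\operatorname{sgn}\alpha+O(\varepsilon)$. Likewise, outside the strip $|\beta|\le C_0\varepsilon h$ we have $\tanh w_k=\operatorname{sgn}\beta+O(\varepsilon)$ and $\dot\alpha=-\operatorname{sgn}\beta+O(\varepsilon)$.

The trajectory is never in both strips at once, so it crosses each in time $O(\varepsilon h)$. Therefore $(\alpha,\beta)$ follows, within $O(\varepsilon h)$, the counterclockwise motion around the square $|\alpha|+|\beta|=h$ with unit speed in each coordinate. Up to this error it is at $(h/2,h/2)$, $(-h/2,h/2)$ and $(-h/2,-h/2)$ at times $0$, $h$ and $2h$. This proves the claims about the return.

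By (2), $\dot h=\varepsilon(d+e)+O(\varepsilon^2)$ outside the strips and $\dot h=O(\varepsilon)$ inside them. Integration gives $h'$.

Next, $\tanh z_i-\tanh\bar z=g_i\xi_i$, where $g_i=\int_0^1\operatorname{sech}^2(\bar z+s\xi_i)\,ds$. Writing $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$, we have
$$\dot\xi=\varepsilon mW\Pi\operatorname{diag}(g_i)\,\xi.\tag{3}$$
During $[0,h]$, the quantity $\bar z+s\xi_i$ moves from above $h/3$ to below $-h/3$ with velocity $-m+O(\varepsilon)$. It stays below $-h/3$ during $[h,T]$. Hence $\int_0^Tg_i\,dt=2/m+O(\varepsilon)$.

Gronwall's inequality applied to (3) gives $\xi(t)=\xi+O(\varepsilon|\xi|)$. Substituting this back into (3) gives $\xi'$. The argument for $\eta'$ is the same, with the outsiders crossing zero during $[h,T]$ at velocity $-n+O(\varepsilon)$. ∎

**Theorem 4.** *Let $n\ge2$, $m\ge1$ and $0<\gamma<m/(n-1)$. There is a friend-or-foe network with $n$ group members and $m$ outsiders in which a nonempty open set of initial conditions forms a team at rate $\gamma$.*

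**Proof** Let $J$ denote an all-ones matrix. Take
$$W=\frac{J-I}{n-1},\qquad V=-\theta(J-I),\qquad0<\theta<\frac1m .$$
On $\mathbf 1^\perp$, these matrices act as multiplication by $-1/(n-1)$ and by $\theta$. Also $d+e=1-\theta(m-1)>\theta$.

By Lemma 3, for small $\varepsilon$ the value of $h$ increases at each return, by a larger factor than $|\eta|$, while $|\xi|$ contracts. So checkpoints are followed by checkpoints forever. Along them $x_1$ is alternately near $1$ and near $0$, so it does not converge.

If $t_k$ is the time of the $k$-th return, then for some $C$ independent of $\varepsilon$,
$$t_k=O\big((1+2\varepsilon(d+e)+C\varepsilon^2)^k\big),\qquad
\max_{[t_k,t_{k+1}]}\Delta=O\Big(\big(1-\tfrac{2\varepsilon}{n-1}+C\varepsilon^2\big)^k\Big).$$
In these two bounds the implicit constants may depend on $\varepsilon$ and on the trajectory. Thus the team forms at a rate that tends to
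$$\frac1{(n-1)(1-\theta(m-1))}$$
as $\varepsilon\to0$. This exceeds $\gamma$ when $\theta$ is close to $1/m$.

The checkpoints contain a relatively open subset of a hyperplane transversal to the flow. The trajectories through that subset fill an open set. ∎

### 3.3 Common-Enemy Games

A *common-enemy game* has one outsider, who plays Matching Pennies with stake $a_i>0$ against friend $i$ and wins on a match. Friends $i$ and $j$ play a coordination game with weight $W_{ij}=W_{ji}\ge0$, and $W_{ii}=0$. We require
$$d_i:=\sum_jW_{ij}<a_i\qquad\text{for all }i.$$
The dynamics is
$$\dot w=\sum_ia_iy_i,\qquad\dot z_i=-a_i\tanh w+\sum_jW_{ij}y_j.\tag{4}$$

Call the game *regular* if all $a_i$ are equal and all $d_i$ equal some $d$. In that case let $\lambda_2$ be the largest eigenvalue of $W$ on $\mathbf 1^\perp$, which is the second largest eigenvalue of $W$.

The *unison cycle* $\Gamma$ is the boundary of the square $\{x_1=\dots=x_n\}$ in the state cube. Along it, the enemy and the whole group take turns changing strategy.

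**Theorem 5.** *Consider a common-enemy game with $n\ge2$ friends.*

*(i) If the game is regular and $\lambda_2<0$, then almost every trajectory forms a team, has $\omega$-limit set $\Gamma$, and satisfies*
$$\sup_{s\ge t}\Delta(s)=\Theta(t^{\lambda_2/d}).$$

*(ii) In every other case, the initial conditions that form a team have measure zero.*

*(iii) If the game is regular, $W$ is invertible and $\lambda_2>0$, then $\limsup_{t\to\infty}\Delta(t)\ge1/2$ for almost every trajectory.*

We need two lemmas about regular games. Rescale time so that $a_i=1$, and hence $d<1$. With $v=\bar z$, system (4) becomes
$$\dot w=n\bar y,\qquad\dot v=-\tanh w+d\bar y,\qquad\dot\xi=W(y-\bar y\mathbf 1).\tag{5}$$
Every interior trajectory satisfies
$$\liminf_{t\to\infty}|\bar y(t)|=0.\tag{6}$$
Indeed, otherwise we may assume by symmetry that $\bar y$ eventually exceeds a positive constant. Then $w\to\infty$ and $\limsup\dot z_i\le d-1<0$. So $\bar y\to-1$, a contradiction.

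Put $H=\ln\cosh w+\sum_i\ln\cosh z_i$.

**Lemma 6.** *In a regular game with $W$ invertible, every interior trajectory is of one of three types:*

*(A) $\limsup\Delta\ge1/2$;  (B) $Z\to0$;  (C) $\Delta\to0$ and $H\to\infty$.*

*Type (A) does not occur if $\lambda_2<0$.*

**Proof** Let $Q=\xi^TW^{-1}\xi$. Since $\tanh$ is increasing and $1$-Lipschitz,
$$\dot Q=2\xi^T(y-\bar y\mathbf 1)=\frac2n\sum_{i<j}(z_i-z_j)(y_i-y_j)\ge2|y-\bar y\mathbf 1|^2.$$

Suppose that $Q\to\infty$, which is impossible if $\lambda_2<0$. Then $|\xi|\to\infty$, so $\max_i|y_i|\to1$. Together with (6), this gives (A).

Otherwise $|y-\bar y\mathbf 1|^2$ is integrable, and Barbalat's lemma gives $\Delta\to0$. Moreover,
$$\dot H=y^TWy=nd\,\bar y^2+(y-\bar y\mathbf 1)^TW(y-\bar y\mathbf 1).$$
The last term is integrable, and $d>0$ because $W\ne0$. So either $H\to\infty$, which is (C), or $\bar y^2$ is integrable. In the latter case Barbalat's lemma gives first $z\to0$ and then $\dot z\to0$. By (4), $w\to0$, which is (B). ∎

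The next lemma describes half a turn around $\Gamma$. For $0<d<1$ put
$$\rho=\frac{1+d}{1-d},\qquad M=\exp\Big(\frac{\ln\rho}{d}\,W\Big)\quad\text{on }\mathbf 1^\perp .$$
Constants now depend only on the game.

**Lemma 7.** *Let $|\xi|$ be sufficiently small and $R$ sufficiently large. The trajectory of (5) starting from $(w,v,\xi)=(-R,0,\xi)$ first returns to $v=0$ at a time $T=\Theta(R)$, at a point $(R',0,\xi')$. On $[0,T]$ we have $|\xi(t)|=O(|\xi|)$. The map $(\xi,R)\mapsto(\xi',R')$ has bounded first and second derivatives, and for some $c>0$,*
$$R'=\rho R+O(1),\qquad\partial_\xi\xi'=M+O(|\xi|+e^{-cR}),\qquad\partial_R\xi'=O(e^{-cR}).$$

**Proof** We allow $c$ to decrease from line to line.

*Shape of the trajectory.* Let $\sigma=(1-d)/2$, and choose $L$ with $\tanh(L-1)\ge(1+d)/2$. As long as $|\xi(t)|\le1$,
$$w\le-L\Rightarrow\sigma\le\dot v\le2,\qquad w\ge L\Rightarrow-2\le\dot v\le-\sigma,\qquad v\ge L\Rightarrow n/2\le\dot w\le n.$$
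The motion therefore has five stages:

1. $v$ rises to $L$ in time $O(1)$.
2. $w$ rises to $-L$ in time $\Theta(R)$, while $v$ rises to $\Theta(R)$.
3. $w$ crosses $[-L,L]$ in time $O(1)$, vanishing at a time $t_*$.
4. $v$ falls to $L$ in time $\Theta(R)$, while $w$ rises to $\Theta(R)$.
5. $v$ falls to $0$ in time $O(1)$.

On each stage, and on any initial part of it, the integral of $e^{-2v}$ is $O(1)$. Also $|\dot\xi|=O(e^{-2v}|\xi(t)|)$. Gronwall's inequality gives $|\xi(t)|=O(|\xi|)$, so the condition $|\xi(t)|\le1$ persists until $T$. The five stages give
$$v(t)\ge c\min(t,T-t),\qquad|w(t)|\ge c|t-t_*|-O(1).\tag{7}$$

*The value of $R'$.* By (7), $R=nt_*+O(1)$ and $R'=n(T-t_*)+O(1)$. Integrating $\dot v$ over $[0,T]$ gives $0=t_*-(T-t_*)+dT+O(1)$. Hence $R'=\rho R+O(1)$.

*Bounded derivatives.* Along the trajectory, the first and second derivatives of the vector field are $O(\operatorname{sech}^2w+\sum_i\operatorname{sech}^2z_i)$. By (7), this has integral $O(1)$ over $[0,T]$. Gronwall's inequality for the first and second variational equations therefore bounds the first two derivatives of $\Phi_t$, uniformly in $R$ and $t\le T$. Derivatives involving $t$ are bounded too, since the vector field and its derivative are bounded. As $|\dot v(T)|\ge\sigma$, the implicit function theorem bounds the first two derivatives of $T$ and of the return map.

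*The derivative in $\xi$.* Put $t_1=t_*/2$ and $t_2=(t_*+T)/2$. By (7), $|w|\ge cR$ on $[0,t_1]\cup[t_2,T]$, and $v\ge cR$ on $[t_1,t_2]$.

The plane $\xi=0$ is invariant. On it, the variation of $\xi$ obeys $\frac d{dt}\delta\xi=(\operatorname{sech}^2v)\,W\delta\xi$. Hence
$$\partial_\xi\xi'(0,R)=\exp\Big(W\int_0^T\operatorname{sech}^2v\,dt\Big).$$
Up to $O(e^{-cR})$, we have $\dot v=1+d\tanh v$ on $[0,t_1]$ and $\dot v=-1+d\tanh v$ on $[t_2,T]$. The middle interval contributes $O(e^{-cR})$. Substituting $r=\tanh v$,
$$\int_0^T\operatorname{sech}^2v\,dt=\int_0^1\frac{dr}{1+rd}+\int_0^1\frac{dr}{1-rd}+O(e^{-cR})=\frac{\ln\rho}d+O(e^{-cR}).$$
The bound on second derivatives extends the estimate to $\xi\ne0$.

*The derivative in $R$.* Consider the variation with initial values $\delta w=-1$ and $\delta z=0$. It remains bounded and satisfies
$$\tfrac d{dt}\delta z=-(\operatorname{sech}^2w)\,\delta w\,\mathbf 1+W\operatorname{diag}(\operatorname{sech}^2z_i)\,\delta z .$$
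On $[0,t_1]$ the first term is exponentially small, so $\delta z(t_1)=O(e^{-cR})$. On $[t_1,t_2]$ the second term is exponentially small, and the first does not affect $\delta\xi$. So $\delta\xi(t_2)=O(e^{-cR})$.

The velocity $\dot Z(t)$ also solves the variational equation, and subtracting a multiple of it does not change the derivative of the return map. Since $|\dot v(t_2)|\ge\sigma$ and $\dot\xi(t_2)=O(e^{-cR})$, subtracting a bounded multiple makes $\delta z(t_2)=O(e^{-cR})$. On $[t_2,T]$ the first term is again exponentially small, so $\delta z(T)=O(e^{-cR})$. Projecting onto $v=0$ along the flow preserves this estimate for $\delta\xi$. ∎

**Proof of Theorem 5**

*Step 1: irregular games.* Suppose that some trajectory forms a team. Its $\omega$-limit set $\Omega$ is invariant and lies in the square $\{y_1=\dots=y_n\}$. Write $y_*$ for the common value and $y_0$ for the enemy's $y$-coordinate. Since $x_1$ does not converge, $y_*$ takes on $\Omega$ every value in some nondegenerate subinterval of $(-1,1)$.

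Invariance requires $\dot y_i=\dot y_j$ on $\Omega$. Where $|y_*|<1$, this means
$$(d_i-d_j)\,y_*=(a_i-a_j)\,y_0\qquad\text{for all }i,j.$$
If all stakes are equal, the game is therefore regular. Otherwise $y_0=\kappa y_*$ on this part of $\Omega$, for a constant $\kappa$. Put $A=\sum_ia_i$. Differentiating along the flow gives
$$(1-\kappa^2y_*^2)\,Ay_*=\kappa(1-y_*^2)(d_1-\kappa a_1)\,y_*$$
on an interval of values of $y_*$. Comparing coefficients yields $\kappa^2=1$ and $A=\kappa d_1-a_1<0$, which is impossible. So irregular games never form a team.

*Step 2: singular $W$.* Let the game be regular and $W$ singular. There is a nonzero $k\perp\mathbf 1$ with $Wk=0$: if $d>0$ this holds for any kernel vector, and if $d=0$ then $W=0$. The function $k^Tz$ is conserved. If a team forms, (6) gives a sequence of times along which $z\to0$. So the trajectory lies in the hyperplane $k^Tz=0$, a null set.

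From now on the game is regular and $W$ is invertible. Type (B) is null by Lemma 1(b), so it remains to study type (C).

*Step 3: reduction to a map.* On a trajectory of type (C), (6) gives times tending to infinity along which $z\to0$ and $|w|\to\infty$. Near these times $|\dot v|\ge\sigma$. So the trajectory meets $v=0$ with $|\xi|$ arbitrarily small and $|w|$ arbitrarily large.

At all later returns $\xi$ is still small, because $v=0$ implies $\max_i|y_i|\le2\Delta$. Thus Lemma 7 applies to every later half-turn. Use the symmetry $Z\mapsto-Z$ to make $w$ negative at each return. The returns then form an orbit $(\xi_k,R_k)$ of the map
$$P(\xi,R)=(-\xi',R'),$$
with $\xi_k\to0$. Both $R_k$ and the return times $t_k$ are $\Theta(\rho^k)$.

*Step 4: an invariant cone.* Replace the coordinate $R$ by $r=e^{-cR/2}$, and write $p=(\xi,r)$. Lemma 7 shows that, as $p\to0$,
$$P(p)\to0,\qquad DP(p)\to\Lambda:=(-M)\oplus0 .$$
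Indeed, the derivative of $\xi'$ in $r$ is $O(e^{-cR/2})$, and the derivatives of $r'$ are $O(e^{-c(R'-R)/2})$.

Let $\mu=\rho^{\lambda_2/d}$. Let $E$ be the $\lambda_2$-eigenspace in $\mathbf 1^\perp$, and let $F$ be its orthogonal complement in the space of points $p$. Then $\Lambda=-\mu I$ on $E$, and $\Lambda$ has norm $\nu<\mu$ on $F$.

Choose $\tau>0$ with $\nu+2\tau<\mu-2\tau$. If $\mu>1$, also require $\mu-2\tau>1$. On a small convex set $U=\{|\xi|<\delta,\ 0<r<\delta\}$ we have
$$|P(p)-P(\tilde p)-\Lambda(p-\tilde p)|\le\tau|p-\tilde p| .$$
By continuity this also holds for $\tilde p=0$, with $P(0)=0$.

Let $\mathcal C=\{p:|p^F|\le|p^E|\}$. The last inequality has two consequences for orbits that remain in $U\cup\{0\}$:

- If the difference of two orbits lies in $\mathcal C$, it stays in $\mathcal C$, and its $E$-component is multiplied in norm by at least $\mu-2\tau$ at each step.
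- An orbit that stays outside $\mathcal C$ satisfies $|p_k|=O((\nu+2\tau)^k)$.

Let $N$ be the set of points whose forward orbits stay in $U\setminus\mathcal C$. By these two facts, distinct points of $N$ cannot differ by a vector of $\mathcal C$. So $N$ is a Lipschitz graph over a subset of $F$, and is null in the section. The trajectories through $N$ or its mirror image form a null set. Hence almost every trajectory of type (C) eventually has $p_k\in\mathcal C$ for all $k$.

*Step 5: conclusion.* If $\lambda_2>0$, an orbit in $\mathcal C$ grows geometrically, contradicting $p_k\to0$. So type (C) is null, and almost every trajectory has type (A). This proves (iii). With Steps 1 and 2, it also proves (ii).

If $\lambda_2<0$, then $d>0$ because $W$ has trace zero, so $W$ is invertible. By Lemma 6, almost every trajectory has type (C). For an orbit in $\mathcal C$ we have $|\xi_k|=\Theta(|\xi_k^E|)$. Since $\xi'(0,R)=0$, Lemma 7 gives
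$$|\xi_{k+1}^E|=\big(\mu+O(|\xi_k|+e^{-cR_k})\big)|\xi_k^E| .$$
The error terms tend to zero and $\mu<1$, so $\xi_k$ decays geometrically. The errors are therefore summable, and $|\xi_k|=\Theta(\mu^k)$.

Now $\Delta(t_k)=\Theta(|\xi_k|)$, and $\Delta=O(|\xi_k|)$ on $[t_k,t_{k+1}]$. Since $t_k=\Theta(\rho^k)$, the stated rate follows.

Finally, $\Delta\to0$ and $H\to\infty$ place the $\omega$-limit set inside $\Gamma$. The five stages of Lemma 7, with $R_k\to\infty$, show that every point of $\Gamma$ is approached. In particular $x_1$ does not converge. ∎

**Corollary 8.** *Consider common-enemy games.*

*(a) If $W_{ij}=0$ for a single pair $i\ne j$, team formation has measure zero.*

*(b) If the stakes are equal and $W$ is a positive multiple of $J-I$, almost every trajectory forms a team with $\sup_{s\ge t}\Delta(s)=\Theta(t^{-1/(n-1)})$. No binary game with one outsider has a larger rate on a set of positive measure.*

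**Proof** In (a) we may assume that the game is regular. The difference of the $i$-th and $j$-th basis vectors lies in $\mathbf 1^\perp$, and the quadratic form of $W$ vanishes on it. So $\lambda_2\ge0$. In (b), $\lambda_2=-d/(n-1)$. Apply Theorems 5 and 2. ∎

### 3.4 Groups That Split

When $\lambda_2>0$, the friendships can drive the friends apart, in an order determined by the network.

**Theorem 9.** *Let $W$ be symmetric and nonnegative, with zero diagonal and row sums $d$. Suppose that $0<\lambda_2<d$ is a simple eigenvalue, with unit eigenvector $f$. For small $\varepsilon>0$, consider the common-enemy game with unit stakes and weights $\varepsilon W$. On a nonempty open set of initial conditions, every friend switches infinitely often, and*
$$z_i(t)-z_j(t)\to+\infty\qquad\text{whenever }f_i>f_j .$$

**Proof** Apply Lemma 3 with $m=1$ and $V=0$. Fix $\kappa>0$ less than a quarter of every positive difference $f_i-f_j$. Consider checkpoints with $\xi=\ell f+\zeta$, where $\ell>0$, $\zeta\perp f$ and $|\zeta|\le\kappa\ell$. If $\lambda_3<\lambda_2$ is the next eigenvalue, then at the next return
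$$\ell'=(1+2\varepsilon\lambda_2+O(\varepsilon^2))\ell,\qquad|\zeta'|\le(1+2\varepsilon\lambda_3)|\zeta|+O(\varepsilon^2\ell).$$
So $|\zeta'|\le\kappa\ell'$ for small $\varepsilon$. Since $\lambda_2<d$, the ratio $|\xi|/h$ decreases. This family of checkpoints is therefore invariant, and $\ell\to\infty$.

Throughout each half-turn, $z_i-z_j\ge(f_i-f_j-2\kappa-O(\varepsilon))\ell$. The claims about switching and openness follow as in Theorem 4. ∎

Thus friends with different entries of $f$ move to $+1$ in decreasing order of $f$ and return in the reverse order. The delays between their switches grow without bound.

## 4 Discussion of Results

### 4.1 z-z-c games

The cycling experiment of Nagarajan et al. (2018, Figure 6) uses $n=2$, unit stakes and $W_{12}=0.2$. By Theorem 5, almost every trajectory of that game approaches the unison cycle. Asymptotically, each half-turn lasts $3/2$ times as long as the previous one, and the peak disagreement decays like $1/t$. By Theorem 2, no binary three-agent game improves this exponent on a set of positive measure.

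### 4.2 Larger groups

Consensus protocols typically work on every connected graph, because agents respond to the differences between their own states and their neighbors'. A replicator agent's payoff gradient ignores its own strategy. The relevant matrix is therefore $W$ and not its Laplacian.

Even a complete friendship graph may fail. Take four friends with equal stakes, and give the three perfect matchings weights $p_1,p_2,p_3$. The eigenvalues on $\mathbf 1^\perp$ are $2p_i-(p_1+p_2+p_3)$. So the group unites exactly when the weights satisfy the strict triangle inequalities.

### 4.3 Scope

Theorem 2 allows arbitrary payoffs, whereas the constructions use exact symmetries. Step 1 of Theorem 5 shows that equal stakes and degrees are necessary within common-enemy games. For $m\ge2$, we show that $m/(n-1)$ is the supremum of the achievable rates, but we do not decide whether it is attained.

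### 4.4 Related Work

The closest work is Nagarajan et al. (2018), where team formation is an experimental finding. Our functions $h$ and $H$ are, up to scaling, the sum of K-L divergences used there and by Piliouras and Shamma (2014). Nagarajan et al. (2020) develop conservation laws for larger networks. Piliouras and Schulman (2018) prove periodicity for a class of two-team zero-sum games whose team members share one payoff by definition. Fujimoto et al. (2024) study a three-agent matching game in which synchronization drives play to a pure equilibrium. Biggar and Papadimitriou (2026) study the stability of cycles through pure profiles; two sides of our cycle $\Gamma$ are diagonals along which $n$ agents move at once. We know of no earlier bound on the speed of non-convergent team formation, or criterion for it.

Several of our tools are borrowed. Volume preservation was used to rule out asymptotically stable mixed equilibria by Eshel and Akin (1983) and Flokas et al. (2020). Bounding the flux through shrinking sections is a method from celestial mechanics (Saari, 1971; Fleischer and Knauf, 2019). The geometric slowing of replicator orbits near boundary cycles is classical (Gaunersdorfer and Hofbauer, 1995). Analyzing synchrony one eigenvector at a time follows Pecora and Carroll (1998), and Step 4 is the standard cone argument (Katok and Hasselblatt, 1995). The condition $\lambda_2<0$ is the negative definiteness condition for strictly stable games (Hofbauer and Sandholm, 2009), here applied to a matrix indexed by agents. The vector $f$ in Theorem 9 is the Fiedler vector (Fiedler, 1975).

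## 5 Conclusion

The team seen in the z-z-c triangle is the smallest member of a narrow family. In common-enemy games, unison requires equal stakes, equal degrees and a negative second eigenvalue, so every two members must be direct friends. Across all binary games, the best exponent for $n$ agents facing $m\ge1$ outsiders is $m/(n-1)$, as a supremum. The original pair of friends already attains it.

## References

Biggar, O. and Papadimitriou, C. (2026). Computing stable limit cycles of learning in games. arXiv:2602.11315.

Eshel, I. and Akin, E. (1983). Coevolutionary instability of mixed Nash solutions. *Journal of Mathematical Biology*, 18:123–133.

Fiedler, M. (1975). A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Mathematical Journal*, 25:619–633.

Fleischer, S. and Knauf, A. (2019). Improbability of wandering orbits passing through a sequence of Poincaré surfaces of decreasing size. *Archive for Rational Mechanics and Analysis*, 231.

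Flokas, L., Vlatakis-Gkaragkounis, E.-V., Lianeas, T., Mertikopoulos, P., and Piliouras, G. (2020). No-regret learning and mixed Nash equilibria: They do not mix. arXiv:2010.09514.

Fujimoto, Y., Ariu, K., and Abe, K. (2024). Nash equilibrium and learning dynamics in three-player matching m-action games. arXiv:2402.10825.

Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 11:279–303.

Hofbauer, J. and Sandholm, W. H. (2009). Stable games and their dynamics. *Journal of Economic Theory*, 144:1665–1693.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Nagarajan, S. G., Balduzzi, D., and Piliouras, G. (2020). From chaos to order: Symmetry and conservation laws in game dynamics. In *ICML*.

Nagarajan, S. G., Mohamed, S., and Piliouras, G. (2018). Three body problems in evolutionary game dynamics: Convergence, periodicity and limit cycles. In *AAMAS*.

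Pecora, L. M. and Carroll, T. L. (1998). Master stability functions for synchronized coupled systems. *Physical Review Letters*, 80:2109–2112.

Piliouras, G. and Schulman, L. J. (2018). Learning dynamics and the co-evolution of competing sexual species. In *ITCS*. arXiv:1711.06879.

Piliouras, G. and Shamma, J. S. (2014). Optimization despite chaos: Convex relaxations to complex limit sets via Poincaré recurrence. In *SODA*, pages 861–873.

Saari, D. G. (1971). Improbability of collisions in Newtonian gravitational systems. *Transactions of the American Mathematical Society*, 162:267–271.
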